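# The exact singular value threshold of an inverse-free dynamical system for absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse-free dynamical system $\dot y=-A^\top(Ay-|y|-b)$ for absolute value equations. Let $A$ be nonsingular of order $m\ge2$, and let $\sigma_1\le\sigma_2$ be its two smallest singular values. The standard convergence hypothesis is $\sigma_1>1$. We prove that the residual tends to zero along every bounded trajectory, for all $b$ and all matrices with prescribed singular values, if and only if $\sigma_1^2-\sigma_1\sigma_2+\sigma_2^2\ge1$. When this inequality is strict, for instance when $\sigma_2>2/\sqrt3$, every trajectory either tends to infinity or converges exponentially to a solution. In that case two sign conditions are necessary and sufficient for convergence from every initial point and for every $b$. They hold when the equation is uniquely solvable for all $b$, and also for some equations with several solutions. Under the strict inequality and the sign conditions, we obtain convergence rates for all parameters of the modified system of Han, He, Chen and Ju.

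**Keywords.** Absolute value equations; Inverse-free dynamical system; Singular values; Exponential convergence; Fixed-time convergence.

## 1. Introduction

This paper is concerned with the absolute value equation (AVE)
$$\Lambda(y):=Ay-|y|-b=0,\tag{1.1}$$
where $A\in\mathbb R^{m\times m}$, $b\in\mathbb R^m$, and $|y|$ is taken componentwise. The AVE is closely related to linear complementarity problems and interval linear equations, and is NP-hard in general [1, 2, 3]. It has a unique solution for every $b$ if $\sigma_{\min}(A)>1$ [1].

To solve (1.1) in continuous time without inverting a matrix, Chen et al. [4] introduced, up to a constant gain, the system
$$\dot y=-A^\top\Lambda(y).\tag{1.2}$$
Their analysis covers solvable equations with $\sigma_{\min}(A)\ge1$. Han, He, Chen and Ju [5] proposed the modification
$$\dot y=-\Gamma(y)A^\top\Lambda(y),\qquad \Gamma(y)=h\big[\alpha\|\Lambda(y)\|_p^\mu+\beta\|\Lambda(y)\|_q^\nu\big],\tag{1.3}$$
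with $h,\alpha,\beta,p,q>0$ and $\mu,\nu\in\mathbb R$. Assuming $\sigma_{\min}(A)>1$, they proved global convergence, sublinear bounds for certain parameters, and exponential convergence for $\mu=\nu=0$ [5, Theorems 4.1–4.4]. The fixed-time variants in [6, 7] use the same assumption, and [8] uses its analogue for generalized AVEs.

Some matrices with $\sigma_{\min}(A)<1$ can be handled by other systems. Yu et al. [9] use delayed networks under a linear matrix inequality. Gradient networks for complementarity problems, such as [10], use $P_0$-type hypotheses to exclude spurious stationary points. For (1.2) itself, convergence was observed numerically in [9] for a matrix with $\sigma_{\min}(A)<1$, but to our knowledge no theorem covers that example.

We leave the systems (1.2) and (1.3) unchanged and determine how far the hypothesis on the singular values can be weakened. Let $0<\sigma_1\le\sigma_2$ be the two smallest singular values of $A$, and put
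$$\theta:=\sigma_1(\sigma_1^2-1)+\sigma_2(\sigma_2^2-1)=(\sigma_1+\sigma_2)(\sigma_1^2-\sigma_1\sigma_2+\sigma_2^2-1).\tag{1.4}$$
Our results are as follows.

1. If $\theta\ge0$, the residual tends to zero along every bounded trajectory of (1.2). For every list of positive singular values with $\theta<0$, some matrix and right-hand side give a nonconstant periodic trajectory (Theorem 4.1).
2. If $\theta>0$, every trajectory of (1.2) tends to infinity or converges exponentially to a solution (Theorem 4.2). Two sign conditions decide whether all trajectories converge for all $b$ (Theorem 4.3).
3. If $\theta>0$ and the sign conditions hold, then (1.3) converges with exact order $t^{-1/\min\{\mu,\nu\}}$, exponentially, or in finite time, according as $\min\{\mu,\nu\}$ is positive, zero or negative (Theorem 4.4).

The use of spanning surfaces to exclude oscillations goes back to Bendixson. It was developed in higher dimensions by Smith [11] and by Li and Muldowney [12, 13]. The closest general results we know are the singular value tests for 2-contraction of Lurie systems by Ofir, Ovseevich and Margaliot [14]. These criteria use contraction of areas by the flow, which can fail when $\theta>0$ (Remark 3.1). We instead deform a surface of almost least area along a different vector field, and balance the resulting boundary term against a circulation integral.

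Section 2 contains preliminaries, and Section 3 proves the basic estimate for the dynamical system. The convergence theorems are in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

**2.1. Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $I$ the identity matrix, and $\mathbf 1$ the vector of ones. We write $x=(x_1,\bar x)$ with $\bar x\in\mathbb R^{m-1}$, and $e=(1,0,\dots,0)^\top$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. The constant $C$ may change from line to line.

**2.2. Problem formulation.** Throughout, $m\ge2$ and $A$ is nonsingular. Fix a singular value decomposition
$$A=U\Sigma V^\top,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m),\qquad 0<\sigma_1\le\dots\le\sigma_m,$$
and let $u_i,v_i$ be the columns of $U,V$. The solution set of (1.1) is denoted by $S$. It is also the set of equilibria of (1.2).

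**Assumption 2.1.** $\theta>0$, that is, $\sigma_1^2-\sigma_1\sigma_2+\sigma_2^2>1$.

**Remark 2.1.** Assumption 2.1 holds if $\sigma_1>1$. It also holds if $\sigma_2>2/\sqrt3\approx1.155$, however small $\sigma_1$ is, because $\sigma_1^2-\sigma_1\sigma_2+\sigma_2^2\ge\frac34\sigma_2^2$. Note that $\theta\ge0$ forces either $\sigma_2>1$ or $\sigma_1=\sigma_2=1$.

When $\sigma_2>1$, the two maps
$$y\mapsto\pm v_1+\sum_{i\ge2}\sigma_i^{-1}\langle u_i,|y|\rangle v_i\tag{2.1}$$
are contractions. Let $y^+$ and $y^-$ be their fixed points. The sign conditions are
$$\sigma_1-\langle u_1,|y^+|\rangle>0,\qquad \sigma_1+\langle u_1,|y^-|\rangle>0.\tag{2.2}$$

**2.3. Definitions and technical lemmas.**

**Definition 2.1.** The matrix $A$ is *regular* if $A-D$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$.

It is known that (1.1) has a unique solution for every $b$ if and only if $A$ is regular [3, 15].

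The first lemma is the standard polyhedral error bound [16, 17].

**Lemma 2.1.** *There are $c_0>0$, depending only on $A$, and $\varepsilon_0>0$, depending on $A$ and $b$, such that $\|\Lambda(y)\|\le\varepsilon_0$ implies $S\neq\emptyset$ and $\operatorname{dist}(y,S)\le c_0\|\Lambda(y)\|$. If $A$ is regular, one may take $\varepsilon_0=\infty$. The set $S$ has finitely many connected components. Each is polygonally connected, and any two are at positive distance.*

*Proof.* For a diagonal $D$ with entries $\pm1$, let $S_D=\{y:Dy\ge0,\ (A-D)y=b\}$. If $S_D\ne\emptyset$, Hoffman's bound [16] gives $\operatorname{dist}(y,S_D)\le c_0\|\Lambda(y)\|$ on the orthant $Dy\ge0$, with $c_0$ independent of $b$. If $S_D=\emptyset$, then $b$ lies outside the closed cone $\{(A-D)y:Dy\ge0\}$, so $\|\Lambda\|$ is bounded away from zero on that orthant. This proves the first claim.

If $A$ is regular, every orthant is covered by the identity $\Lambda(y)=(A-D)(y-y^*)$, where $y^*$ is the solution and $D$ is diagonal with entries in $[-1,1]$. The norms $\|(A-D)^{-1}\|$ are bounded by compactness.

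Finally, $S$ is the union of the polyhedra $S_D$, and disjoint polyhedra are at positive distance. □

**Lemma 2.2.** *Let $f\in L^2(0,\infty)$ be nonnegative and locally Lipschitz, with $|f'|\le Lf$ almost everywhere. Then $f(t)\to0$. If moreover $\int_t^\infty f^2\le Cf(t)^2$ for all $t\ge t_1$, then*
$$f(t)\le\sqrt{2LC}\,\exp\Big(-\frac{t-t'}{2C}\Big)f(t')\qquad(t\ge t'\ge t_1).$$

*Proof.* Put $E(t)=\int_t^\infty f^2$. Since $f(t+s)\ge \exp(-Ls)f(t)$, we have $f(t)^2\le2LE(t)$, which tends to zero. The additional hypothesis reads $E\le-CE'$. Hence $E(t)\le \exp(-(t-t')/C)\,E(t')$, and $E(t')\le Cf(t')^2$. □

**Lemma 2.3.** *Let $\|B\|\le1$, $\omega\in\mathbb R$, and $\xi,\eta\in\mathbb R^m$ with $\eta_1=0$. Put $M=\|\xi\|^2+\|\eta\|^2$ and suppose $M>0$. Then*
$$\langle\xi,B\xi\rangle+\langle\eta,B\eta\rangle+\omega(B\eta)_1\le\sqrt{M^2+\omega^2(M-\xi_1^2)}.$$

*Proof.* For every $\zeta\in\mathbb R$, the left side equals
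$$\langle\xi,B(\xi+\zeta\eta)\rangle+\langle\eta+\omega e-\zeta\xi,B\eta\rangle.$$
By the Cauchy–Schwarz inequality, this is at most
$$\sqrt M\,\big(\|\xi+\zeta\eta\|^2+\|\eta+\omega e-\zeta\xi\|^2\big)^{1/2}=\sqrt M\,\big(M+\omega^2+\zeta^2M-2\zeta\omega\xi_1\big)^{1/2}.$$
Take $\zeta=\omega\xi_1/M$. □

## 3. Inverse-Free Dynamical System

In the coordinates $x=V^\top y$, system (1.2) becomes
$$\dot x=F(x):=-\Sigma^2x+\Sigma\Phi(x),\qquad \Phi(x):=U^\top(|Vx|+b).\tag{3.1}$$
The map $\Phi$ is 1-Lipschitz, and $\sigma_1\|\Lambda(y)\|\le\|F(x)\|\le\sigma_m\|\Lambda(y)\|$. We also need the damped fields
$$F_\lambda(x):=F(x)-\lambda x,\qquad 0\le\lambda\le1.$$
They have the common Lipschitz constant $L=\sigma_m^2+\sigma_m+1$, so their trajectories exist for all time.

Set
$$\Theta=\operatorname{diag}(\sigma_1,\sigma_2,\dots,\sigma_2),\qquad G=(\Sigma\Theta)^{-1},\qquad \kappa=\frac{\sigma_2-\sigma_1}{\sigma_1\sqrt{\sigma_1\sigma_2}}.$$
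Let $\langle\xi,\eta\rangle_G=\xi^\top G\eta$. The corresponding area of a parallelogram is
$$\|\xi\wedge\eta\|_G=\big(\|\xi\|_G^2\|\eta\|_G^2-\langle\xi,\eta\rangle_G^2\big)^{1/2}.$$

**Lemma 3.1.** *Suppose that $\sigma_1\le1<\sigma_2$ and $\theta\ge0$. Let $J=-\Sigma^2-\lambda I+\Sigma B$, where $\lambda\ge0$ and $\|B\|\le1$. For every $G$-orthonormal pair $\xi,\eta$,*
$$\langle\xi,\Theta J\xi\rangle_G+\langle\eta,\Theta J\eta\rangle_G+\kappa\big[(J\xi)_1\eta_1-(J\eta)_1\xi_1\big]\le0.\tag{3.2}$$

*Proof.* The left side is invariant under rotations of the pair in its plane, so we may assume $\eta_1=0$. The bracket then equals $-\sigma_1\xi_1(B\eta)_1$. Put
$$P=\xi_1^2,\qquad Q=\|\bar\xi\|^2+\|\bar\eta\|^2,\qquad \omega=-\kappa\sigma_1\xi_1.$$
Since $G\Theta=\Sigma^{-1}$ and $\lambda\geq0$, the left side of (3.2) is at most
$$-(\sigma_1P+\sigma_2Q)+\langle\xi,B\xi\rangle+\langle\eta,B\eta\rangle+\omega(B\eta)_1.$$
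By Lemma 2.3, the sum of the last three terms is at most
$$\Big[(P+Q)^2+\frac{(\sigma_2-\sigma_1)^2}{\sigma_1\sigma_2}PQ\Big]^{1/2}=\Big[(\sigma_1P+\sigma_2Q)\Big(\frac P{\sigma_1}+\frac Q{\sigma_2}\Big)\Big]^{1/2}.$$
It therefore suffices to show that $P/\sigma_1+Q/\sigma_2\le\sigma_1P+\sigma_2Q$.

From $\|\xi\|_G=1$ we get $P\le\sigma_1^2$. From $\|\eta\|_G=1$ and $\eta_1=0$ we get $Q\ge\sigma_2^2$. As $\sigma_1\le1<\sigma_2$,
$$(\sigma_1-\sigma_1^{-1})P+(\sigma_2-\sigma_2^{-1})Q\ge\theta\ge0.\qquad\square$$

The next lemma turns (3.2) into an inequality for arbitrary closed curves.

**Lemma 3.2.** *Suppose that $\sigma_1\le1<\sigma_2$, $\theta\ge0$ and $\lambda\in[0,1]$. Every closed Lipschitz curve $\gamma:[0,1]\to\mathbb R^m$ satisfies*
$$\kappa\int_0^1\big(F_\lambda(\gamma)\big)_1\,\gamma_1'\,dt\le\int_0^1\|\Theta F_\lambda(\gamma)\wedge\gamma'\|_G\,dt.\tag{3.3}$$

*Proof.* Replace each absolute value $|s|$ in $\Phi$ by $\sqrt{s^2+\delta^2}$. The resulting maps are smooth and 1-Lipschitz, and they converge uniformly to $\Phi$ as $\delta\to0$. So we may assume that $\Phi$ is smooth. The Jacobian $J$ of $F_\lambda$ then has the form in Lemma 3.1 at every point. Write $X=\Theta F_\lambda$, and denote the two integrals in (3.3) by $\mathcal I_1$ and $\mathcal I_2$.

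Call a Lipschitz map $\Psi:[0,1]^2\to\mathbb R^m$ a *filling* of $\gamma$ if $\Psi(0,\cdot)$ is constant, $\Psi(1,\cdot)=\gamma$, and $\Psi(r,0)=\Psi(r,1)$ for all $r$. Its area is $\iint\|\Psi_r\wedge\Psi_t\|_G\,dr\,dt$. Let $a_0$ be the infimum of these areas. It is finite because the cone over $\gamma$ is a filling. For small $\varepsilon>0$, choose a filling $\Psi$ of area at most $a_0+\varepsilon^2$.

Consider the deformed surface $\Psi+\varepsilon X(\Psi)$. At a point where $\Psi$ is differentiable and $\Psi_r\wedge\Psi_t\ne0$, write $\Psi_r\wedge\Psi_t=\varrho\,\xi\wedge\eta$ with $\varrho>0$ and $\xi,\eta$ $G$-orthonormal. The area density of the deformed surface is
$$\varrho\Big(1+\varepsilon\langle\xi,\Theta J\xi\rangle_G+\varepsilon\langle\eta,\Theta J\eta\rangle_G+O(\varepsilon^2)\Big).$$
The error term is uniform because $\|J\|\le L$. By Lemma 3.1, this density is at most
$$(1+C\varepsilon^2)\|\Psi_r\wedge\Psi_t\|_G-\varepsilon\kappa\big[(J\Psi_r)_1(\Psi_t)_1-(J\Psi_t)_1(\Psi_r)_1\big].$$
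The same bound holds where $\Psi_r\wedge\Psi_t=0$, since all terms then vanish.

The bracket is the Jacobian determinant of the Lipschitz map $\big((F_\lambda(\Psi))_1,\Psi_1\big)$. By Green's formula and the boundary conditions on $\Psi$, its integral is $\mathcal I_1$. So the deformed surface has area at most $a_0-\varepsilon\kappa\mathcal I_1+O(\varepsilon^2)$.

This surface fills the curve $\gamma+\varepsilon X(\gamma)$. Attach to it the collar
$$(r,t)\mapsto\gamma(t)+\varepsilon(1-r)X(\gamma(t)),$$
whose area is at most $\varepsilon\mathcal I_2+O(\varepsilon^2)$. After rescaling $r$, the result is a filling of $\gamma$. Hence
$$a_0\le a_0-\varepsilon\kappa\mathcal I_1+\varepsilon\mathcal I_2+O(\varepsilon^2).$$
Subtract $a_0$, divide by $\varepsilon$, and let $\varepsilon\to0$. □

For a Lipschitz path $\pi:[0,1]\to\mathbb R^m$, define its *cost* by
$$\ell_\lambda(\pi)=\int_0^1\|F_\lambda(\pi)\|\,\|\pi'\|\,dt.$$
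The following estimate replaces the Lyapunov function $\|y-y^*\|^2$ of [5].

**Lemma 3.3.** *Suppose that $\theta\ge0$ and $\lambda\in[0,1]$. Let $\dot x=F_\lambda(x)$ on $[t',t'']$, put $w=\dot x$, and let $\pi$ be any Lipschitz path from $x(t'')$ to $x(t')$. Then*
$$\int_{t'}^{t''}\big(\|\dot w\|^2+\theta\|w\|^2\big)\,dt\le C\big(\|w(t')\|^2+\ell_\lambda(\pi)\big),\tag{3.4}$$
*where $C$ depends only on $\Sigma$.*

*Proof.* With all integrals over $[t',t'']$, put
$$E_1=\int w_1^2,\qquad E_2=\int\|\bar w\|^2,\qquad H=\int\|\Sigma^{-1}\dot w\|^2.$$
We have $\Phi(x)=\Sigma^{-1}w+(\Sigma+\lambda\Sigma^{-1})x$. Since $\Phi$ is 1-Lipschitz,
$$\|\Sigma^{-1}\dot w+(\Sigma+\lambda\Sigma^{-1})w\|\le\|w\|\quad\text{almost everywhere}.$$
Square and integrate, as in the usual small-gain argument. The cross term is the derivative of $w^\top(I+\lambda\Sigma^{-2})w$, so
$$H+(\sigma_1^2-1)E_1+(\sigma_2^2-1)E_2\le(1+\sigma_1^{-2})\|w(t')\|^2.\tag{3.5}$$
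This proves (3.4) if $\sigma_1>1$ or $\sigma_1=\sigma_2=1$.

By Remark 2.1, the remaining case is $\sigma_1\le1<\sigma_2$. Apply Lemma 3.2 to the trajectory followed by $\pi$. Along the trajectory,
$$\Theta w\wedge w=(\sigma_1-\sigma_2)\,w_1e\wedge(0,\bar w),\qquad\text{so}\qquad \|\Theta w\wedge w\|_G\le\frac{\sigma_2-\sigma_1}{\sigma_1\sigma_2}|w_1|\,\|\bar w\|.$$
The path $\pi$ contributes at most $C\ell_\lambda(\pi)$ in absolute value to each side of (3.3). With $k=\sqrt{\sigma_2/\sigma_1}$, we obtain
$$kE_1\le\int|w_1|\,\|\bar w\|+C\ell_\lambda(\pi)\le\frac k2E_1+\frac1{2k}E_2+C\ell_\lambda(\pi).$$
Equivalently,
$$\sigma_2E_1-\sigma_1E_2\le C\ell_\lambda(\pi).\tag{3.6}$$
Multiply (3.5) by $\sigma_1$ and (3.6) by $\sigma_2^2-1$, and add. The terms in $E_2$ cancel, leaving
$$\sigma_1H+\theta E_1\le C\big(\|w(t')\|^2+\ell_\lambda(\pi)\big).$$
Finally, (3.5) gives $E_2\le C(E_1+\|w(t')\|^2)$, and (3.4) follows. □

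**Lemma 3.4.** *There is $\varepsilon_1>0$ such that $\{x:\|F(x)\|\le\varepsilon_1\}$ is a finite disjoint union of closed sets $N_j$ with the following property. Any $x,x'\in N_j$ are joined by a path $\pi$ with*
$$\ell_0(\pi)\le C\big(\|F(x)\|^2+\|F(x')\|^2\big),$$
*where $C$ depends only on $A$. If $A$ is regular, such a path exists for all $x,x'\in\mathbb R^m$.*

*Proof.* Let $Z_j$ be the components of $V^\top S$, and put $c=c_0/\sigma_1$. Define $N_j$ by the inequalities $\|F(x)\|\le\varepsilon_1$ and $\operatorname{dist}(x,Z_j)\le c\|F(x)\|$. By Lemma 2.1, for small $\varepsilon_1$ these sets are disjoint and cover the sublevel set.

Join $x$ and $x'$ by segments to nearest points of $Z_j$, and join those two points by a polygonal path in $Z_j$. The middle part has zero cost. The segments cost at most $Lc^2\|F(x)\|^2$ and $Lc^2\|F(x')\|^2$. In the regular case $S$ is a single point and the error bound is global. □

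**Remark 3.1.** Lemma 3.3 does not follow from area contraction. For $A=\operatorname{diag}(1/2,6/5)$ and $b=(A-I)\mathbf 1$, Assumption 2.1 holds, but the Jacobian of (1.2) at the equilibrium $\mathbf 1$ has trace $1/100>0$. The flow therefore expands area there, whatever metric is used. The same is true for all nearby matrices.

## 4. Main Results

We first identify the threshold.

**Theorem 4.1.** *Let $m\ge2$ and $0<\sigma_1\le\dots\le\sigma_m$. The following statements are equivalent.*

*(i) $\sigma_1^2-\sigma_1\sigma_2+\sigma_2^2\ge1$.*

*(ii) For every $A$ with these singular values and every $b$, each bounded trajectory of (1.2) satisfies $\Lambda(y(t))\to0$, so that all its limit points solve (1.1).*

*If (i) fails, some such $A$ and $b$ give a nonconstant periodic trajectory.*

*Proof.* Assume (i), and let $x(t)$ be a bounded trajectory of (3.1), with $w=\dot x$. The segments from $x(T)$ to $x(0)$ have bounded cost, so Lemma 3.3 gives $\dot w\in L^2(0,\infty)$. For each $R>0$,
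$$\|Rw(t)-x(t+R)+x(t)\|\le R^{3/2}\Big(\int_t^\infty\|\dot w\|^2\Big)^{1/2}.$$
Hence $\limsup_{t\to\infty}\|w(t)\|\le2\sup_t\|x(t)\|/R$. Letting $R\to\infty$ proves (ii).

Now assume that (i) fails, so $\theta<0$. Then
$$(\sigma_1^2+\sigma_2^2)^2\le(\sigma_1+\sigma_2)(\sigma_1^3+\sigma_2^3)<(\sigma_1+\sigma_2)^2.$$
We can therefore choose $\varphi$ with $\cos\varphi=(\sigma_1^2+\sigma_2^2)/(\sigma_1+\sigma_2)$. Let $R_\varphi$ be the plane rotation through $\varphi$, and put
$$A_0=R_\varphi\operatorname{diag}(\sigma_1,\sigma_2),\qquad A=A_0\oplus\operatorname{diag}(\sigma_3,\dots,\sigma_m),\qquad b=(A-I)\mathbf 1.$$
In the positive orthant, (1.2) reads $\dot y=-A^\top(A-I)(y-\mathbf 1)$. A direct computation gives
$$\operatorname{tr}\big(A_0^\top(A_0-I)\big)=0,\qquad\det\big(A_0^\top(A_0-I)\big)=-\frac{\sigma_1\sigma_2\,\theta}{\sigma_1+\sigma_2}>0.$$
Thus $\mathbf 1$ is surrounded by nonconstant periodic trajectories in the plane $y_3=\dots=y_m=1$. The residual does not tend to zero along them. □

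Taking $\sigma_1=\sigma_2/2$ shows that the constant $2/\sqrt3$ in Remark 2.1 cannot be lowered.

Above the threshold, convergence is exponential even when the solutions are not isolated.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds. There are $K,\rho>0$, depending only on $A$, with the following property. For every $b$, each trajectory of (1.2) either satisfies $\|y(t)\|\to\infty$, or converges to some $y^*\in S$ and satisfies*
$$\|y(t)-y^*\|\le K\exp(-\rho(t-t'))\,\|y(t')-y^*\|\qquad(t\ge t'\ge t_1)\tag{4.1}$$
*for some $t_1\ge0$ depending on the trajectory.*

*Proof.* Suppose that $\|x(t)\|$ does not tend to infinity. Then $x(T_k)$ is bounded for some sequence $T_k\to\infty$. Lemma 3.3, applied with the segments from $x(T_k)$ to $x(0)$, gives $w\in L^2(0,\infty)$. Since $\|\dot w\|\le L\|w\|$, Lemma 2.2 shows that $w(t)\to0$.

By continuity, $x(t)$ stays in a single set $N_j$ for all $t\ge t_1$, for some $t_1$. Lemmas 3.3 and 3.4 give
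$$\int_t^T\|w\|^2\le C\big(\|w(t)\|^2+\|w(T)\|^2\big)\qquad(T\ge t\ge t_1),\tag{4.2}$$
with $C$ depending only on $A$. Let $T\to\infty$ and apply Lemma 2.2 to obtain
$$\|w(t)\|\le K_1\exp(-\rho(t-t'))\,\|w(t')\|\qquad(t\ge t'\ge t_1).\tag{4.3}$$
Hence $x(t)$ converges to a zero $x^*$ of $F$, and
$$L^{-1}\|w(t)\|\le\|x(t)-x^*\|\le K_1\rho^{-1}\|w(t)\|\qquad(t\ge t_1).\tag{4.4}$$
Together, (4.3) and (4.4) give (4.1). □

We next decide when escape to infinity is impossible.

**Theorem 4.3.** *Suppose that Assumption 2.1 holds. The following statements are equivalent.*

*(i) For every $b$ and every initial point, the trajectory of (1.2) converges to a solution of (1.1).*

*(ii) $A^\top(Ay-|y|)+\lambda y\ne0$ for all $y\ne0$ and all $\lambda\ge0$.*

*(iii) The sign conditions (2.2) hold.*

*Proof.* Let $F^0$ and $\Phi^0$ be the maps in (3.1) for $b=0$. They are positively homogeneous, and $\|\Phi^0(x)\|=\|x\|$. Statement (ii) says that $F^0(x)\neq\lambda x$ for all $x\ne0$ and $\lambda\ge0$.

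*(i)⇒(ii).* Suppose that $A^\top(Ay-|y|)+\lambda y=0$ with $y\ne0$. If $\lambda>0$, then $\exp(\lambda t)\,y$ is an unbounded trajectory for $b=0$. If $\lambda=0$, then $ty$ is an unbounded trajectory for $b=A^{-\top}y$.

*(ii)⇒(i).* By homogeneity and compactness, there is $c>0$ such that
$$c\|x\|\le\|F^0(x)-\lambda x\|\le L\|x\|\qquad(x\in\mathbb R^m,\ 0\le\lambda\le1).\tag{4.5}$$
Let $\dot x=F^0(x)$, and put $x_\lambda(t)=\exp(-\lambda t)\,x(t)$. Then $\dot x_\lambda=F^0(x_\lambda)-\lambda x_\lambda$. Apply Lemma 3.3 to $x_\lambda$, closing the trajectory by two segments through the origin. With (4.5), this gives
$$\int_t^T\|x_\lambda\|^2\le C\big(\|x_\lambda(t)\|^2+\|x_\lambda(T)\|^2\big),$$
where $C$ depends only on $A$. Whenever $x_\lambda\in L^2(0,\infty)$, Lemma 2.2 therefore yields
$$\|x_\lambda(t)\|\le K_2\exp(-\rho_2t)\,\|x(0)\|,\tag{4.6}$$
with $K_2,\rho_2>0$ independent of $\lambda$ and of the trajectory. In particular, $x_{\lambda'}\in L^2$ for $\lambda'=\max\{\lambda-\rho_2/2,0\}$.

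We have $\langle x,F^0(x)\rangle\le-\|\Sigma x\|^2+\|\Sigma x\|\|x\|\le\frac14\|x\|^2$. So $x_\lambda\in L^2$ for $\lambda=1$, and finitely many repetitions of the preceding step give (4.6) for $\lambda=0$. Hence there is $T_0>0$ such that $\|x(T_0)\|\le\frac12\|x(0)\|$ for every trajectory of $F^0$.

For general $b$, the difference $F-F^0=\Sigma U^\top b$ is constant. By Gronwall's inequality, every trajectory of $F$ satisfies
$$\|x(t+T_0)\|\le\tfrac12\|x(t)\|+C\|b\|\qquad(t\ge0).$$
All trajectories are thus bounded, and Theorem 4.2 gives (i).

*(ii)⇒(iii).* Let $s\in\{1,-1\}$ and $\lambda\ge0$. Consider the equations
$$x_1=s,\qquad x_i=(\sigma_i+\lambda/\sigma_i)^{-1}\Phi_i^0(x)\quad(i\ge2).$$
They form a fixed-point problem with contraction factor at most $1/\sigma_2<1$. Its solution $x^s(\lambda)$ is continuous and bounded in $\lambda$, and satisfies $F_i^0(x)=\lambda x_i$ for $i\ge2$. If $x_1=s$ is replaced by $x_1=0$, the only solution is zero. Put
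$$\chi_s(\lambda)=\lambda-sF_1^0\big(x^s(\lambda)\big).$$
By homogeneity, (ii) holds exactly when neither $\chi_1$ nor $\chi_{-1}$ vanishes on $[0,\infty)$.

Since $Vx^{\pm1}(0)=y^\pm$, we have
$$\chi_{\pm1}(0)=\sigma_1\big(\sigma_1\mp\langle u_1,|y^\pm|\rangle\big).$$
As $\chi_s(\lambda)\to+\infty$ when $\lambda\to\infty$, statement (ii) forces $\chi_{\pm1}(0)>0$. This is (iii).

*(iii)⇒(ii).* Suppose that $\chi:=\chi_s(0)>0$ and $\chi_s(\lambda)=0$ for some $\lambda>0$. Put
$$x=x^s(\lambda),\qquad a=1-\sigma_1^2,\qquad d=\sigma_2^2-1>0.$$
Then $F^0(x)=\lambda x$, so $\|(\Sigma+\lambda\Sigma^{-1})x\|=\|x\|$. All diagonal entries of $\Sigma+\lambda\Sigma^{-1}$ except possibly the first exceed one. It follows that $\sigma_1+\lambda/\sigma_1\le1$, and hence
$$0<\lambda\le\sigma_1(1-\sigma_1)<a.$$
Moreover $\|\Sigma x\|\le\|x\|$, which gives $d\|\bar x\|^2\le a$.

Let $r=(a-\lambda)/(a+\chi)>0$ and $x'=r\,x^s(0)$, so that $F^0(x')=-sr\chi e$. Put $z=x-x'$ and $g=F^0(x)-F^0(x')$. The choice of $r$ gives
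$$g_1=s(\lambda+r\chi)=az_1,\qquad \bar g=\lambda\bar x.$$
Since $\Phi^0$ is 1-Lipschitz,
$$\sum_{i=1}^m\big[(\sigma_iz_i+g_i/\sigma_i)^2-z_i^2\big]\le0.$$
The first summand equals $g_1^2/(\sigma_1^2a)$. For $i\ge2$, minimizing over $z_i$ shows that the $i$th summand is at least
$$-\frac{g_i^2}{\sigma_i^2(\sigma_i^2-1)}\ge-\frac{g_i^2}{\sigma_2^2d}.$$
Consequently,
$$\frac{\lambda^2}{\sigma_1^2a}\le\frac{g_1^2}{\sigma_1^2a}\le\frac{\lambda^2\|\bar x\|^2}{\sigma_2^2d}\le\frac{\lambda^2a}{\sigma_2^2d^2}.$$
Thus $\theta=\sigma_2d-\sigma_1a\le0$, contrary to Assumption 2.1. □

**Corollary 4.1.** *Suppose that Assumption 2.1 holds and that (1.1) has a unique solution for every $b$. Then (2.2) holds. Moreover, there are $K,\rho>0$, depending only on $A$, such that every trajectory of (1.2) satisfies*
$$\|y(t)-y^*\|\le K\exp(-\rho t)\,\|y(0)-y^*\|\qquad(t\ge0).$$

*Proof.* For $r\in[0,1]$, replace $|y|$ by $r|y|$ in (2.1), and let $y_r^\pm$ be the fixed points. The numbers $\sigma_1\mp r\langle u_1,|y_r^\pm|\rangle$ are continuous in $r$ and positive at $r=0$. If one of them vanished, we would have $Ay=r|y|$ for some $y\ne0$, contradicting regularity. So (2.2) holds, and all trajectories converge by Theorem 4.3.

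By the last assertion of Lemma 3.4, estimate (4.2) now holds with $t_1=0$. Hence so does (4.1). □

We turn to the modified system (1.3), whose time variable we denote by $\tau$. By the symmetry of its two terms, we may assume $\mu\le\nu$. As in [5], a trajectory that reaches $S$ stays there.

Outside $S$ the gain $\Gamma$ is positive and continuous. The trajectory $\hat y$ of (1.3) from $y_0\notin S$ is therefore a time change of the trajectory $y$ of (1.2) from $y_0$:
$$\hat y(\tau(t))=y(t),\qquad \tau(t)=\int_0^t\frac{ds}{\Gamma(y(s))}.\tag{4.7}$$
In particular, the periodic orbits in Theorem 4.1 occur for every choice of the parameters.

**Theorem 4.4.** *Suppose that Assumption 2.1 and (2.2) hold. Let $h,\alpha,\beta,p,q>0$ and $\mu\le\nu$. For every $b$ and every $y_0\notin S$, the trajectory of (1.3) converges to some $y^*\in S$, and the following hold.*

*(i) If $\mu>0$, then $\|\hat y(\tau)-y^*\|\asymp\tau^{-1/\mu}$ as $\tau\to\infty$.*

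*(ii) If $\mu=0$, the convergence is exponential.*

*(iii) If $\mu<0$, the trajectory reaches $y^*$ in finite time.*

*(iv) If $\mu<0<\nu$, this time has an upper bound independent of $y_0$.*

*Proof.* By Theorem 4.3, $y(t)\to y^*\in S$, and (4.3) and (4.4) hold. By homogeneity and compactness, $\|\cdot\|_p\asymp\|\cdot\|$ for every $p>0$. Hence
$$\Gamma\asymp\|w\|^\mu+\|w\|^\nu.$$
Along a fixed trajectory $w$ is bounded, so $\Gamma\asymp\|w\|^\mu$ there.

If $\mu=0$, then $\tau(t)\asymp t$, which gives (ii). If $\mu<0$, then $\tau(\infty)\le C\int_0^\infty\|w\|^{|\mu|}<\infty$ by (4.3), which gives (iii).

Let $\mu>0$. By (4.3),
$$\int_{t_1}^t\|w(s)\|^{-\mu}ds\le\frac{K_1^\mu}{\mu\rho}\|w(t)\|^{-\mu}.$$
On the other hand, $\|\dot w\|\le L\|w\|$ gives
$$\int_{t-1}^t\|w(s)\|^{-\mu}ds\ge\exp(-L\mu)\,\|w(t)\|^{-\mu}.$$
Thus $\tau(t)\asymp\|w(t)\|^{-\mu}$ for large $t$, and (i) follows from (4.4).

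For (iv), let $\mathcal T_k=\{t\ge0:2^{k-1}<\|w(t)\|\le2^k\}$ for $k\in\mathbb Z$. We claim that the measure of $\mathcal T_k$ is bounded independently of $k$ and $y_0$. In the rest of the proof, constants may depend on $b$.

If $2^k\le\varepsilon_1$, split $\mathcal T_k$ into finitely many parts according to the set $N_j$ that contains $x(t)$. For $t'<t''$ in the same part, Lemma 3.4 joins $x(t'')$ to $x(t')$ at cost at most $C4^k$.

If $2^k>\varepsilon_1$, treat $\mathcal T_k$ as a single part. By (4.5), $\|x(t)\|\le C(\|w(t)\|+\|b\|)\le C2^k$ on $\mathcal T_k$. The segment from $x(t'')$ to $x(t')$ again costs at most $C4^k$.

In both cases Lemma 3.3 gives $\int_{t'}^{t''}\|w\|^2\le C4^k$. Since $\|w\|^2>4^{k-1}$ on $\mathcal T_k$, each part has measure at most $4C$. This proves the claim, and so
$$\tau(\infty)\le C\sum_{k\in\mathbb Z}\frac1{2^{k\mu}+2^{k\nu}}<\infty.\qquad\square$$

**Remark 4.1.** If $\sigma_1>1$, the hypotheses of Corollary 4.1 and Theorem 4.4 hold. Lyapunov stability passes from (1.2) to (1.3) by (4.7). For $m\ge2$, we thus recover the convergence statements of [5, Theorems 4.1–4.4], with no restriction on $p$ or $q$ and with the exact sublinear exponent. Fixed-time convergence of related systems under $\sigma_1>1$ is known [6, 7]. Part (iv) extends it to matrices with $\sigma_1\le1$ that satisfy our hypotheses, including ones for which (1.1) has several solutions.

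## 5. Examples

**Example 1.** The matrix
$$A=\begin{pmatrix}4&0&0\\2&2&8\\0&0&4\end{pmatrix}$$
is taken from [9, Example 1]. It has $\|A^{-1}\|\approx1.17$, and the convergence of (1.2) was observed there numerically. For $D=\operatorname{diag}(d_1,d_2,d_3)$ we have $\det(A-D)=(4-d_1)(2-d_2)(4-d_3)$, so $A$ is regular. The first and third rows give $\sigma_2\ge4$ by interlacing. Corollary 4.1 therefore proves global exponential stability for every $b$.

**Example 2.** Let
$$A=\begin{pmatrix}3&7\\1&3\end{pmatrix}.$$
Here $\sigma_1\approx0.24$ and $\sigma_1^2-\sigma_1\sigma_2+\sigma_2^2=68-2=66$. Since $\det(A-I)=-3$ and $\det(A+I)=9$, the matrix is not regular. Indeed, for $b=(9,3)^\top$ the points $(1,1)$, $(15,-3)$ and $(-3,3)$ all solve (1.1).

We check Theorem 4.3(ii) in each closed quadrant. In the nonnegative quadrant it holds because $A^\top(A-I)$ has positive entries. For the other three sign matrices $D$, the matrix $A^\top(A-D)$ has positive trace and positive determinant, so it has no eigenvalue in $(-\infty,0]$. Hence (1.2) converges to a solution from every initial point and for every $b$.

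Descent on the residual norm can fail for this matrix. Take $b=(1,3)^\top$. For $y_1>0$,
$$\langle(1,-2)^\top,\Lambda(y)\rangle=5+y_2+2|y_2|\ge5.$$
Thus $\|\Lambda(y)\|\ge\sqrt5$ in this half-plane, with equality only at $(1,0)$. So $(1,0)$ is a strict local minimizer of $\|\Lambda\|$ that is not a solution. The trajectory of (1.2) from this point nevertheless converges to the only solution, $(-19,11)$.

**Example 3.** Unique solvability alone does not imply convergence, even when $\sigma_1$ is arbitrarily close to one. Let $Y\in\mathbb R^{5\times2}$ have rows $\sqrt{2/5}\,(\cos\frac{\pi k}5,\sin\frac{\pi k}5)$ for $k=0,\dots,4$, so that $Y^\top Y=I$. For small $\varphi>0$ and large $N$, put $\sigma=\cos\varphi$ and
$$A=\sigma YR_\varphi Y^\top+N(I-YY^\top).$$
The singular values of $A$ are $\sigma,\sigma,N,N,N$.

Let $D$ be a sign matrix whose entries $-1$ are indexed by the set $\mathcal K$. Put $r=\frac25|\mathcal K|$ and $z=\frac25\sum_{k\in\mathcal K}\exp(2\pi\mathrm ik/5)$. As $N\to\infty$,
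$$\sigma^2\det(I-A^{-1}D)\to\det(\sigma R_\varphi-Y^\top DY)=r^2-|z|^2+(1-2r)\sin^2\varphi.$$
If $|\mathcal K|\le1$, then $|z|=r<\frac12$ and the limit is positive. If $|\mathcal K|\ge2$, then $|z|<r$ and the limit is positive for small $\varphi$. The determinant is affine in each diagonal entry of $D$. Hence $A$ is regular when $\varphi$ is small and $N$ is then chosen large.

On the range of $Y$, the matrix $A^\top(A-I)$ acts as $\sigma^2I-\sigma R_\varphi^\top$, which is skew-symmetric and nonzero. For $b=(A-I)\mathbf 1$, there are therefore nonconstant periodic trajectories arbitrarily close to the unique solution $\mathbf 1$.

## 6. Conclusions

For nonsingular $A$ of order at least two, the inequality $\sigma_1^2-\sigma_1\sigma_2+\sigma_2^2\ge1$ is the exact condition on the singular values under which the inverse-free system (1.2) drives the residual to zero along all bounded trajectories. Under the strict inequality, bounded trajectories converge exponentially, and the sign conditions (2.2) characterize global convergence for all right-hand sides. When both hold, the rates for the modified system (1.3) follow for all parameters.

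On the boundary $\theta=0$ we prove only that the residual vanishes along bounded trajectories. The threshold concerns all matrices with given singular values, so individual matrices below it may still give a convergent system. We have not characterized those matrices.
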